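# FOLLOWING THE MAXIMUM OF A RIGIDLY MOVING REGRESSION FUNCTION WITHOUT UNIMODALITY

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** This paper starts from the work of V. Dupač [4] on the improvement of a production process whose optimum moves. In his model the regression function at time $n$ is a translate of one fixed function. For the Kiefer–Wolfowitz method he further assumes that this function is unimodal, with a slope bounded above and below by multiples of the distance from the maximum. His proof rests on these bounds and does not exploit the preservation of shape. We ask what follows from the preservation of shape alone, and we admit rotations and other isometries as well as translations.

At each instant $n=1,\dots,N$, where $N\ge3$, the experimenter chooses a point $x_n$, possibly at random, and observes $y_n$ with

$$E[y_n\mid \text{past},x_n]=M_n(x_n),\qquad \operatorname{Var}[y_n\mid\text{past},x_n]\le1. \tag{1}$$

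The past includes all randomizations made so far. The functions $M_n$ are non-random, with values in $[0,1]$. The *loss* at time $n$ is $\sup M_n-M_n(x_n)$.

The main result, in Section 2, concerns an unknown Lipschitz function carried by unknown isometries at a speed not exceeding a known $\delta$. The function may be defined on a compact Riemannian manifold, or on $\mathbb R^d$ with bounded support. Any level attained at the starting point can then be held with an average shortfall

$$O\big((\delta\log^2N)^{1/(3+\eta)}\big)\qquad\text{for every }\eta>0 .$$

The exponent depends neither on the dimension of the space nor on that of the group, and nothing is assumed about peaks, ridges or plateaus. If no good starting point is given, but the maximum stays in a known unit ball, the expected average loss can be made $O\big(N^\eta(\delta^{1/3}+N^{-1/(d+2)})\big)$; see Section 3. For these two results we claim neither computational efficiency nor moderate constants.

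Section 4 treats translations of $\mathbb R^d$ by a second method, which needs a nearly optimal start and knowledge of the initial trend. It requires no continuity, corrects for polynomial trends of any fixed degree, and bounds the expected loss at every instant. Its bounds are sharp up to powers of the dimension and of a logarithm. Section 5 shows that in $\mathbb R^d$ the exponents cannot be improved. It also shows that for $d\ge2$ the exponent $1/3$ is lost without rigidity, even if both the function and its point of maximum change slowly.

Later work on moving optima has mostly retained monotonicity or convexity; see Ruppert [13], Besbes, Gur and Zeevi [1], and Cutler, Drusvyatskiy and Harchaoui [3]. For concave functions, the path-length bound of Liu et al. [8] gives the exponent $1/3$. For Lipschitz functions that change by at most $\delta$ per instant, the method of Slivkins [14] gives $1/(d+3)$. Nguyen, Gaucher and Vernade [10] proved that $1/4$ is the exact exponent on an interval under a variation budget; smoother drift is treated in [16]. The term $N^{-1/(d+2)}$ is the known price of finding a maximum at rest [2], [6].

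Some of our devices are borrowed. Bounding the number of steps by an entropy increment is familiar from regularity lemmas [15]. Selecting a scale at which balls grow slowly goes back at least to Gromov [5]. The link between the covariance of a Gaussian law and the Hessian of the smoothed function is known in variational inference [11], and adaptive Gaussian smoothing is used for static optimization in [7], [12], [17]. We also make repeated use of the median of means [9], in the following form.

**Lemma.** *Let $w_1,\dots,w_{ku}$ be an adapted sequence with conditional means $\mu_i$ and conditional variances at most $\sigma^2$. Divide it into $k$ consecutive groups of $u$ terms, and let $\hat w$ be a median of the group averages. Then, with probability at least $1-e^{-k/8}$,*

$$\min_i\mu_i-2\sigma u^{-1/2}\le\hat w\le\max_i\mu_i+2\sigma u^{-1/2}. \tag{2}$$

Indeed, by Chebyshev's inequality, the average of $w_i-\mu_i$ over a group exceeds $2\sigma u^{-1/2}$ in modulus with conditional probability at most $\frac14$. By the Azuma–Hoeffding inequality, this happens in half or more of the groups with probability at most $e^{-k/8}$.

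The letter $K$, with or without an index, stands for a positive constant. An unindexed $K$ may change from line to line.

**2. The method of merging.** Let $X$ be a metric space with closed balls $B(x,r)$ and a marked point $o$. Let $G$ be a group of isometries of $X$, and $\lambda$ a $G$-invariant Borel measure. These objects are known. We assume that, for some $d\ge1$ and $D\ge1$ and all $x$,

$$\lambda(B(x,r))\le Dr^d\quad(r>0),\qquad \lambda(B(x,r))\ge r^d/D\quad(0<r\le1). \tag{3}$$

We also assume that, for each $R\ge2$, the set $\{g\in G:\operatorname{dist}(go,o)\le2\}$ can be divided into at most $R^D$ classes such that

$$\operatorname{dist}(gx,g'x)\le1/R\quad\text{for } g,g'\text{ in the same class and }x\in B(o,R). \tag{4}$$

Both conditions hold for $\mathbb R^d$ with all its rigid motions. They also hold for a compact connected Riemannian manifold with its isometry group, since that is a compact Lie group acting smoothly.

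Let $M_n(x)=M(g_n^{-1}x)$, where the function $M:X\to[0,1]$ and the elements $g_n\in G$ are unknown and satisfy

$$|M(x)-M(x')|\le\operatorname{dist}(x,x'),\qquad M=0\ \text{ outside }B(o,1), \tag{5}$$

$$\operatorname{dist}(g_{n+1}x,g_nx)\le\delta\,(1+\operatorname{dist}(x,o))\qquad\text{for all }x. \tag{6}$$

For a compact space scaled to diameter 1, the second part of (5) is void. For $g_nx=O_nx+\theta_n$ in $\mathbb R^d$, with $O_n$ orthogonal and $o=0$, condition (6) holds if $\|O_{n+1}-O_n\|\le\delta$ and $|\theta_{n+1}-\theta_n|\le\delta$.

If $M_t(x)\ne0$, then $z=g_t^{-1}x$ lies in $B(o,1)$, and $\operatorname{dist}(g_n^{-1}x,z)=\operatorname{dist}(g_tz,g_nz)\le2\delta|n-t|$. By symmetry in $n$ and $t$,

$$|M_n(x)-M_t(x)|\le2\delta|n-t|\qquad\text{for all }x. \tag{7}$$

The scheme is built from *tests*. A test of a point $x$ has a threshold $h\le1$ and a precision $a_0\le1$, which is a power of $\frac12$. For $a=1,\frac12,\dots,a_0$ in turn, it takes $\lceil24\log N\rceil$ groups of $16a^{-2}$ observations at $x$ and forms their median of means. If this estimate is at most $h-a$, the test stops and *rejects* $x$. If it never rejects, it reports the last estimate.

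Each application of (2) here fails with probability at most $N^{-3}$. Suppose that none fails, and that $M_n(x)$ stays within $a_0/2$ of a number $\mu$ during the test. Then the estimate at stage $a$ is within $a$ of $\mu$. Hence rejection implies $\mu\le h$, and a reported value is within $a_0$ of $\mu$. A stage $a<1$ is reached only if $\mu>h-4a$, so $h-M_n(x)\le5a$ throughout stage $a$. Summing over the stages, we get

$$\text{duration}\le Ka_0^{-2}\log N,\qquad \sum_{n\text{ in the test}}(h-M_n(x))_+\le Ka_0^{-1}\log N. \tag{8}$$

For a probability density $p$ with respect to $\lambda$, write $gp=p\circ g^{-1}$, and call $gp$ a *copy* of $p$. In this section $\|\cdot\|$ is the norm of $L^1(\lambda)$, which $G$ preserves.

Let a point $x_0$, a level $c\le1$, a number $\eta>0$ and a small $\varepsilon>0$ be given. Set

$$Q=\varepsilon^{-\eta/2},\quad J=\lceil4D/\eta\rceil,\quad\Lambda=10^4d\log(1/\varepsilon),\quad\rho_0=\tfrac12,\quad\rho_{j+1}=\rho_j^2/\Lambda,\quad\gamma=\rho_J. \tag{9}$$

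Thus $1/\gamma$ is bounded by a fixed power of $\Lambda$. Put $\chi(v)=\min\{1,(v-c+\varepsilon)_+/\varepsilon\}$.

The state of the scheme is a density $p$ and a number $b$. Initially $b=0.9$, and $p$ is the density $p_1$ proportional to $(1-10\operatorname{dist}(x,x_0)/\varepsilon)_+$. Time is divided into rounds of

$$T=\lceil K_0Q\gamma^{-4}\varepsilon^{-2}\log^2N\rceil$$

instants. Each round proceeds as follows.

(i) Find the least $j<J$ for which the set of copies $q$ of $p$ with $\|q-p\|\le\rho_j$ contains a $5\rho_{j+1}$-net of at most $Q$ elements. These elements are the *candidates*. Write $\rho=\rho_j$ and $\kappa=\rho_{j+1}$. We call $\rho$ the *scale* of $p$; all copies of $p$ have the same scale.

(ii) From each candidate draw $\lceil8\gamma^{-2}\log N\rceil$ independent points. Test them with threshold $c-\varepsilon$ and precision $a_0\in(\gamma\varepsilon/4,\gamma\varepsilon/2]$. The *score* of a point is $0$ if it is rejected, and $\chi$ of the reported value otherwise. A candidate is *accepted* if the average score of its points is at least $b-6\kappa$.

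(iii) If all accepted candidates lie within $\rho/2$ of one another, take one of them as the new $p$. Otherwise *merge*: choose accepted $q,q'$ with $\|q-q'\|>\rho/2$, replace $p$ by $(q+q')/2$, and replace $b$ by $b-7\kappa$.

(iv) Spend the rest of the round at a tested point of highest score.

By (8), the tests fit into the round if $K_0$ is large. If an instruction cannot be carried out, the scheme continues arbitrarily.

The scheme is designed for the following difficulty. On a ridge whose slope is too small to be measured, a rule that moves to the best nearby point may lose a little in every round, and these losses can add up. We therefore follow a density instead of a point. If its good copies form a small cluster, then the copy carried by the true motion is near that cluster, and no error accumulates. If they do not, then two of them can be merged into a good density of larger entropy. This can happen only a limited number of times.

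**Theorem 1.** *Assume (1) and (3)–(6), and let $\eta>0$. There are $\varepsilon_0>0$ and $K_1$, depending only on $d,D,\eta$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, let $W=K_1\varepsilon^{-\eta}\log^2N$, and suppose that*

$$M_1(x_0)\ge c,\qquad \delta\le\varepsilon^3/W. \tag{10}$$

*Then, with probability at least $1-1/N$, the scheme satisfies*

$$\sum_{n\in I}(c-M_n(x_n))_+\le2\varepsilon|I|+W/\varepsilon \tag{11}$$

*for every interval $I\subset\{1,\dots,N\}$.*

**Proof.** We may assume $c>\varepsilon$, since otherwise (11) is trivial. Then $F=\chi\circ M$ vanishes outside $B(o,1)$. Write $F_t=\chi\circ M_t$. We take $\varepsilon_0$ as small as the argument requires.

Every density used by the scheme is a finite mixture of copies of $p_1$. For any such mixture $p$,

$$\|gp-g'p\|\le K_2\varepsilon^{-1}\sup_{p(x)>0}\operatorname{dist}(gx,g'x). \tag{12}$$

By the triangle inequality, it suffices to prove this for a single copy. The left side equals $2\int(p(x)-p(g'^{-1}gx))_+\,d\lambda$. By (3), a copy of $p_1$ has Lipschitz constant at most $K\varepsilon^{-d-1}$ and support of measure at most $K\varepsilon^d$. This gives (12).

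Since $\gamma^{-6}\le K\varepsilon^{-\eta/2}$, condition (10) with $K_1$ large implies

$$\delta T\le\gamma^2\varepsilon/\max(16,K_2),\qquad 2\varepsilon T\le W/\varepsilon. \tag{13}$$

Consider a round beginning at time $t$. By (7) and (13), $M_n$ stays within $a_0/2$ of $M_t$ during the round. So the score of $x$ is within $\gamma/2$ of $F_t(x)$, unless (2) fails. By Hoeffding's inequality, the average of $F_t$ over the points drawn from $q$ is within $\gamma/2$ of $\int F_tq\,d\lambda$, except with probability at most $N^{-3}$. At most $N$ estimates of each kind are completed. Hence, with probability at least $1-1/N$, all tests obey (8), and every average score is within $\gamma\le\kappa$ of the corresponding $\int F_tq\,d\lambda$. We argue on this event.

We prove by induction that, at the beginning $t$ of each round, there is a finite mixture $p^\circ$ of copies of $p_1$ with the following three properties. Here $\nu$ is the number of merges made so far.

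(a) $\int Fp^\circ d\lambda\ge b\ge0.8$.

(b) $p^\circ$ vanishes outside $B(o,2+2\nu)$.

(c) $p$ is a copy of $p^\circ$, its scale $\rho$ exists, and $\|p-g_tp^\circ\|\le\rho$.

*Consequences of (a) and (b).* Each merge lowers $b$ by at least $7\gamma$. Hence $\nu\le1/(70\gamma)$, and so

$$5+2\nu\le1/\gamma\le1/\varepsilon. \tag{14}$$

From (6) and (12)–(14),

$$\|g_{n+T}p^\circ-g_np^\circ\|\le\gamma\qquad(n+T\le N). \tag{15}$$

The density $p^\circ$ has mass at least $0.8$ in $B(o,1)$, and $gp^\circ$ has mass at least $0.8$ in $B(go,1)$. If these balls are disjoint, then $\|gp^\circ-p^\circ\|\ge1.2$. Therefore

$$\|gp^\circ-p^\circ\|\le1\quad\text{implies}\quad\operatorname{dist}(go,o)\le2. \tag{16}$$

*The scale exists whenever (a) and (b) hold.* Suppose that it does not. Then, for each $j<J$, greedy selection gives a finite set $S_j\subset G$ of more than $Q$ elements such that

$$\|sp^\circ-p^\circ\|\le\rho_j,\qquad\|sp^\circ-s'p^\circ\|>5\rho_{j+1}\qquad(s,s'\in S_j,\ s\ne s').$$

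Form all products $g=s_0s_1\cdots s_{J-1}$ with $s_j\in S_j$. There are more than $Q^J\ge\varepsilon^{-2D}$ choices. By invariance and the triangle inequality, $\|gp^\circ-p^\circ\|\le\sum\rho_j\le1$, so (16) applies to every product. In the same way,

$$\|s_{j+1}\cdots s_{J-1}p^\circ-p^\circ\|\le2\rho_{j+1}.$$

Let two products $g,g'$ first differ in the factor with index $j$. Cancelling their common initial factors, we obtain

$$\|gp^\circ-g'p^\circ\|>5\rho_{j+1}-4\rho_{j+1}\ge\gamma.$$

On the other hand, two of the products belong to the same class in (4), taken with $R=\varepsilon^{-2}$. For these two, (b), (12) and (14) give $\|gp^\circ-g'p^\circ\|\le K_2\varepsilon<\gamma$. This is a contradiction.

*The first round.* Take $p^\circ=g_1^{-1}p_1$. We have $F_1\ge0.9$ on the support of $p_1$, and $g_1^{-1}x_0\in B(o,1)$. So (a) and (b) hold, and (c) follows.

*The induction step.* Assume (a)–(c) at time $t$. By (c), some candidate $q^\circ$ is within $5\kappa$ of $g_tp^\circ$. Since $\int F_t\,(g_tp^\circ)\,d\lambda=\int Fp^\circ d\lambda\ge b$, this candidate is accepted. Conversely, every accepted $q$ satisfies

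$$\int F_tq\,d\lambda\ge b-7\kappa. \tag{17}$$

Suppose that there is no merge, and keep $p^\circ$ unchanged. The new $p$ is within $\rho/2$ of $q^\circ$. By (15), its distance from $g_{t+T}p^\circ$ is at most $\rho/2+5\kappa+\gamma\le\rho$. Thus (a)–(c) persist.

Suppose that $q$ and $q'$ are merged. Take $g_t^{-1}(q+q')/2$ as the new $p^\circ$. Both $g_t^{-1}q$ and $g_t^{-1}q'$ are copies of the old $p^\circ$, at distance at most $2\rho\le1$ from it. So (16) gives (b), with $\nu$ increased by one. The first inequality in (a) follows from (17).

For the second inequality in (a), consider the entropy $S(p)=-\int p\log p\,d\lambda$. It has the same value for all copies of a density, so it changes only at merges. With $\bar q=(q+q')/2$, Pinsker's inequality gives

$$S(\bar q)-S(p)=\tfrac12\int q\log\frac q{\bar q}\,d\lambda+\tfrac12\int q'\log\frac{q'}{\bar q}\,d\lambda\ \ge\ \frac{\|q-q'\|^2}8\ >\ \frac{\rho^2}{32}=\frac{\Lambda\kappa}{32}. \tag{18}$$

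By (3), $S(p_1)\ge-\log\sup p_1\ge-\log(K\varepsilon^{-d})$. By (14), applied before the present merge, the new density is supported in a ball of radius $1/\varepsilon$. Its entropy is therefore at most $\log(D\varepsilon^{-d})$. So the total gain of entropy, the present merge included, is at most $3d\log(1/\varepsilon)$. By (18), the total decrease of $b$ is at most

$$7\cdot32\cdot3d\log(1/\varepsilon)/\Lambda<0.1 .$$

Hence (a) holds for the new $p^\circ$. Its scale therefore exists and exceeds $\gamma$, and (15) gives (c). The induction is complete.

*The shortfall.* In each round the highest score is at least $b-6\kappa\ge0.7$. The point used in (iv) thus has $F_t\ge\frac12$. By (7) and (13), $M_n\ge c-\varepsilon$ at this point throughout the round. There are at most $KQ\gamma^{-2}\log N$ tests in a round. By (8), they contribute at most $\varepsilon T$ to $\sum(c-\varepsilon-M_n(x_n))_+$, if $K_0$ is large. An interval $I$ meets at most $|I|/T+2$ rounds, so (11) follows from (13). ∎

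**Corollary 1.** *Assume (1) and (3)–(6). Let $\delta>0$, $c$ and $x_0$ be given, with $M_1(x_0)\ge c$. For each $\eta>0$ there is a procedure such that, with probability at least $1-1/N$,*

$$\frac1N\sum_{n=1}^N(c-M_n(x_n))_+\le K(\delta\log^2N)^{1/(3+\eta)},$$

*where $K$ depends only on $d,D,\eta$.*

**Proof.** Take $\varepsilon=(K_1\delta\log^2N)^{1/(3+\eta)}$. If $\varepsilon>\varepsilon_0$, the assertion is trivial. If $N\ge W\varepsilon^{-2}$, then (11) gives the bound $3\varepsilon$. Otherwise stay at $x_0$; by (7), the shortfall never exceeds $2\delta N\le2\varepsilon$. ∎

**3. The search for the maximum.** We now dispense with the starting point and the level. Since the maximal value does not change with time, it has to be found only once.

**Theorem 2.** *Assume (1) and (3)–(6), with $\delta$ known. Suppose that each $M_n$ attains its maximum $M^*$ in a known ball $B_0$ of radius 1. For every $\eta>0$ there is a procedure with*

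$$\frac1N\sum_{n=1}^NE[M^*-M_n(x_n)]\le KN^\eta\big(\delta^{1/3}+N^{-1/(d+2)}\big), \tag{19}$$

*where $K$ depends only on $d,D,\eta$.*

**Proof.** Let $\varepsilon$ be the least integral power of 2 that is not smaller than $N^{-1/(d+2)}$ or $(K_1N^\eta\delta\log^2N)^{1/3}$. We may assume $\varepsilon\le\min(\varepsilon_0,\frac12)$. Then $\delta\le\varepsilon^3/W$. If $K_1$ is large, (7) and (8) show that, during a test of precision $a\ge\varepsilon/2$, the function changes by at most $a/2$.

Start with $h=-1$. For $a=\frac12,\frac14,\dots,\varepsilon$, carry out the following batch. Take an $a$-net of $B_0$ with at most $Ka^{-d}$ points, which exists by (3). Draw $\lceil K_3a^{-d}\log N\rceil$ points from it, uniformly and independently. Test each with threshold $h$ and precision $a$. Then replace $h$ by the largest reported value minus $2a$.

Each point drawn has conditional probability at least $a^d/K$ of lying within $a$ of a maximum at the instant when its test begins. So, for $K_3$ large and outside an event of probability at most $K/N$, every completed batch contains such a point and no application of (2) fails.

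We claim that, before the batch with precision $a$,

$$M^*-8a\le h\le M^*-2a. \tag{20}$$

This is true for $a=\frac12$. If it holds for $a$, a point with value at least $M^*-a$ is not rejected. The largest reported value then lies in $[M^*-2a,M^*+a]$, which gives (20) for $a/2$. By (8) and (20), the total loss in the batch is at most $Ka^{-d-1}\log^2N$.

Now run one more batch, with $a=\varepsilon/2$, and stop at the first point $x_0$ that is not rejected. Its value is at least $h-\varepsilon$ when its test begins, and at least $c=h-2\varepsilon\ge M^*-6\varepsilon$ immediately after the test. Apply Theorem 1 from that instant on.

Whether or not time runs out during the search, the expected total loss is at most

$$K\varepsilon^{-d-1}\log^2N+8\varepsilon N+W/\varepsilon+K.$$

Since $\varepsilon^{-d-2}\le N$, this is at most $K\varepsilon N^{1+\eta/3}\log^2N$. Inserting the value of $\varepsilon$ gives (19). ∎

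**4. The Kiefer–Wolfowitz method with widening.** We return to Dupač's model $M_n(x)=M(x-\theta_n)$, now in $\mathbb R^d$. Here $M$ is any Borel function with values in $[0,1]$, and $M^*=\sup M$. Conditions (5) and (6) are dropped. For translations, the mixtures of Section 2 can be replaced by normal laws, and the nets by Newton steps.

Let $Z,Z_1,Z_2,\dots$ be independent standard normal vectors, and $\zeta$ a standard normal variable independent of them. Let $x_0\in\mathbb R^d$, $r>0$, $0<\varepsilon\le\frac14$ and an integer $s\ge1$ be given. Constants in this section depend only on $s$, and the letters $\Lambda,T,\rho,\gamma$ receive new values. Let $\Lambda\ge K_4(d+\log(N/\varepsilon))$ be an integer, with $K_4$ sufficiently large, and set

$$\ell=\Lambda\lceil\Lambda^{19}\varepsilon^{-2}\rceil,\qquad T=\Lambda^{19}\ell,\qquad L=\Lambda^{40}\varepsilon^{-2},$$

$$C=\varepsilon\Lambda^2,\qquad\tau=\varepsilon\Lambda^{-2},\qquad\gamma=\varepsilon\Lambda^{-8},\qquad\rho=\Lambda^{-5}.$$

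Then $sT+1\le L$. Put $R=re^\Lambda$ and $\psi(x)=\min(1,|x-x_0|/R)$.

Observations are taken at $x_n=m_n+AZ_n$, where the centre $m_n$ and the matrix $A$ are specified below. A *measurement* consists of $\ell$ consecutive observations. It applies the median of means, with $\Lambda$ groups, to each entry of

$$(y_n-\psi(x_n))Z_n\qquad\text{and}\qquad(y_n-\psi(x_n))(Z_nZ_n^{\mathsf T}-I), \tag{21}$$

and so produces a vector $U$ and a symmetric matrix $H$.

Begin with $m=x_0$ and $A=rI$. Make successive measurements with $m_n=m$, and after each of them apply the first of the following rules that is relevant.

(i) If $|U|>3\gamma$, replace $m$ by $m+\Lambda^{-10}AU/|U|$.

(ii) If $H$ has a unit eigenvector $e$ with eigenvalue greater than $-\tau$, replace $A$ by $A(I+\rho^2ee^{\mathsf T})^{1/2}$.

(iii) Otherwise fix $m$, $A$ and $H$ for good.

If (iii) has not been reached by time $T$, continue arbitrarily. Otherwise keep $m_n=m$ up to time $sT$, and set $z_1=\dots=z_s=m$. For $k>s$, let $P_k$ be the vector polynomial of degree less than $s$ with $P_k(jT)=z_j$ for $j=k-s,\dots,k-1$. Use $m_n=P_k(n)$ for $(k-1)T<n\le kT$. The last $\ell$ observations of this period give a vector $U_k$, and we put

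$$z_k=P_k(kT)-AH^{-1}U_k. \tag{22}$$

As in [4], formula (22) combines an extrapolation of the trend with a correction from the observations. Rule (ii) widens the normal law in every direction in which no restoring force can be detected. The weak penalty $\psi$ ensures that the widening ends.

**Theorem 3.** *Assume (1), and suppose that*

$$E\,M_1(x_0+rZ)\ge M^*-\varepsilon. \tag{23}$$

*Suppose that on every interval of at most $L$ instants there is a polynomial $P$ of degree less than $s$ with*

$$|\theta_n-P(n)|\le r\Lambda^{-11}, \tag{24}$$

*and that for $n\le L$ this holds with the constant $P=\theta_1$. Then*

$$E\,M_n(x_n)\ge M^*-4\varepsilon\qquad\text{for all }n\le N.$$

**Proof.** Put $V=M_1-\psi$ and $u_n=\theta_n-\theta_1$. For the current pair $(m,A)$ define

$$f(v)=E\,V(m+A(v+Z)),\qquad v_n=A^{-1}(m_n-m-u_n).$$

Rule (ii) shows that $\|A^{-1}\|\le1/r$ at all times. Call the pair *good* if $f(0)\ge M^*-2\varepsilon$.

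*Derivatives.* For a good pair and $k=1,2,3$, we claim that

$$\|D^kf(v)\|\le\tfrac12C\exp(2\Lambda|v|^2). \tag{25}$$

In particular, these norms are at most $C$ when $|v|\le1/\Lambda$.

Indeed, $Y=M^*-V(m+AZ)$ lies in $[0,2]$, and $EY\le2\varepsilon$. Let $e$ be a unit vector and $\mathrm{He}_k$ the $k$th Hermite polynomial. Differentiating the normal density, we get

$$-\partial_e^kf(v)=E\big[Y\,\mathrm{He}_k(\langle Z-v,e\rangle)\exp(\langle Z,v\rangle-|v|^2/2)\big].$$

Apply Hölder's inequality with exponents $\Lambda/(\Lambda-1)$, $2\Lambda$, $2\Lambda$. The three norms are at most

$$2\varepsilon^{1-1/\Lambda}\le6\varepsilon,\qquad K(\Lambda^{1/2}+|v|)^3,\qquad \exp(\Lambda|v|^2).$$

Their product is at most $K\varepsilon\Lambda^{3/2}\exp(2\Lambda|v|^2)$. Polarization gives (25), since $\Lambda$ is large.

*Measurements.* Set $u_n=0$ for $n\le0$. By (24), the $s$th backward differences of $u_n$ are at most $2^sr\Lambda^{-11}\le r$ in norm. Hence $|u_n|\le rN^s$. It follows that $M_n(x)-\psi(x)$ differs from $V(x-u_n)$ by at most $N^se^{-\Lambda}$.

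Given the past before $Z_n$ is drawn, the entries of (21) therefore have means within $2N^se^{-\Lambda}\le\varepsilon\Lambda^{-9}$ of the entries of $\nabla f(v_n)$ and $\nabla^2f(v_n)$. Their conditional variances are at most 4, so the error term in (2) is at most $\varepsilon\Lambda^{-9}$. The probability that (2) ever fails is at most $N(d+d^2)e^{-\Lambda/8}\le\varepsilon$. We argue outside this event.

Suppose that the pair is good, and that all the $v_n$ of a measurement lie within $3\Lambda^{-11}$ of a point $v$ with $|v|\le1/(2\Lambda)$. By (25), each measured entry is within $5\varepsilon\Lambda^{-9}$ of its value at $v$. Since $5d\le\Lambda$,

$$|U-\nabla f(v)|\le\gamma,\qquad\|H-\nabla^2f(v)\|\le\gamma. \tag{26}$$

*Widening.* Up to time $sT$ we have $|v_n|\le\Lambda^{-11}$. So (26) holds with $v=0$ as long as the pair is good. Consider

$$\Phi=f(0)+6\tau\log\det(A/r).$$

By (23), initially $\Phi=f(0)\ge M^*-\varepsilon-d^{1/2}e^{-\Lambda}\ge M^*-\frac32\varepsilon$.

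Let the current pair be good. Rule (i) increases $\Phi$ by at least

$$2\gamma\Lambda^{-10}-\tfrac12C\Lambda^{-20}\ge\varepsilon\Lambda^{-18}.$$

Under rule (ii), the new value of $f(0)$ is $Ef(\rho\zeta e)$. By Taylor's formula, (25) and (26),

$$Ef(\rho\zeta e)\ge f(0)-\tfrac12\rho^2(\tau+\gamma)-KC\rho^3\ge f(0)-\tau\rho^2.$$

At the same time $\log\det A$ increases by $\frac12\log(1+\rho^2)\ge\rho^2/3$. So $\Phi$ increases by at least $\tau\rho^2\ge\varepsilon\Lambda^{-18}$.

A good pair has $\|A\|\le2R$. Otherwise some one-dimensional projection of $m+AZ$ would have standard deviation above $2R$, which gives $M^*-f(0)\ge E\psi(m+AZ)>\frac12\ge2\varepsilon$. The next pair thus has $\|A\|\le4R$, and for it

$$6\tau\log\det(A/r)\le6\tau d(\Lambda+2)\le\varepsilon/2.$$

As $\Phi$ has not decreased, this pair is again good, and $\Phi\le M^*+\varepsilon/2$.

Consequently rules (i) and (ii) are applied at most $2\Lambda^{18}$ times, and (iii) is reached by time $T$. The final pair is good, and

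$$|\nabla f(0)|\le4\gamma,\qquad\|H-\nabla^2f(0)\|\le\gamma,\qquad\|H^{-1}\|\le1/\tau. \tag{27}$$

*Following.* We show by induction that

$$|A^{-1}(z_j-m-u_{jT})|\le\rho. \tag{28}$$

This is clear for $j\le s$. Assume it for $j<k$, and take $P$ from (24) on the instants from $(k-s)T$ to $\min(kT,N)$. The polynomial

$$\Pi(t)=A^{-1}(P_k(t)-m-P(t)+\theta_1)$$

has norm at most $2\rho$ at the $s$ nodes. By Lagrange's formula, $|\Pi|+T|\Pi'|\le K\rho$ on $[(k-s)T,kT]$. In the $k$th period we have $|v_n-\Pi(n)|\le\Lambda^{-11}$, and hence $|v_n|\le K\rho$.

If $kT\le N$, the last $\ell$ of these $v_n$ lie within $K\rho\ell/T+2\Lambda^{-11}\le3\Lambda^{-11}$ of $v=v_{kT}$. From (25)–(27),

$$|U_k-Hv|\le5\gamma+\gamma|v|+\tfrac12C|v|^2\le K\varepsilon\Lambda^{-8}.$$

By (22), the left side of (28) for $j=k$ equals $|v-H^{-1}U_k|$. This is at most $K\Lambda^{-6}\le\rho$, which completes the induction.

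Thus $|v_n|\le K\rho$ for all $n$. The conditional expectation of $M_n(x_n)$, before $Z_n$ is drawn, is at least

$$f(v_n)\ge M^*-2\varepsilon-KC\rho\ge M^*-3\varepsilon.$$

The exceptional event costs at most a further $\varepsilon$. ∎

**Corollary 2.** *Let $0<\alpha\le2$, $0<\beta\le s$ and $0<\delta\le1$. Assume (1) and*

$$M(0)-|x|^\alpha\le M(x)\le M(0)\qquad\text{for all }x. \tag{29}$$

*Suppose that, for every $i$ and on every interval of $i$ instants, $\theta_n$ is within $\delta i^\beta$ of a polynomial of degree less than $s$. Put*

$$\Lambda=\lceil2K_4(d+\log(N/\delta))\rceil,\qquad\varepsilon=\Lambda^{24}\delta^{\alpha/(2\alpha\beta+1)}.$$

*If such a polynomial is known for the instants $n\le L$, then the expected loss can be kept at most $4\varepsilon$ at every instant $n\le N$.*

**Proof.** We may assume $\varepsilon\le\frac14$. Since $\varepsilon\ge\delta^2$, the requirement on $\Lambda$ is met. Pass to coordinates moving with the known polynomial, and take $x_0=0$ and $r=\varepsilon^{1/\alpha}/(2\sqrt d)$. Since $24(2\beta+1/\alpha)\ge40\beta+12$, we have $2\delta L^\beta\le r\Lambda^{-11}$. This gives (24), including its form for $n\le L$. It also gives $|\theta_1|\le r$, so (23) follows from (29) and $E(r+r|Z|)^\alpha\le\varepsilon$. ∎

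For $s=1$ it is enough to know $\theta_1$. The nearly linear trends of [4] correspond to $s=2$ and $\beta=1$. Indeed, if $|\theta_{n+1}-(1+n^{-1})\theta_n|\le\delta$ for $t\le n<2t$, then $|\theta_n-n\theta_t/t|\le2\delta(n-t)$ there. The upper bound on the slope assumed in [4] corresponds to $\alpha=2$, and the resulting exponent is $2/5$. For bounded $M$ and a known initial trend, this exponent therefore needs neither unimodality, nor the lower bound on the slope, nor a third derivative.

**5. Lower bounds and a counter-example.** In this section the errors $y_n-M_n(x_n)$ are independent and standard normal. The arguments are the usual testing arguments; cf. [1], [2], [6].

**Theorem 4.** *Consider translations of $\mathbb R^d$, and let $0<\delta\le1$.*

(a) *For $0<\alpha\le2$ and $0<\beta\le s$ there is $K_5=K_5(\alpha,\beta,s)$ with the following property. Let $\varepsilon=\delta^{\alpha/(2\alpha\beta+1)}/K_5$ and $N\ge\varepsilon^{-2}$. Then every procedure has expected average loss at least $\varepsilon/32$ in some case covered by Corollary 2, even if $M$ is known. For $\alpha=\beta=s=1$, this case is also covered by Corollary 1, with $c=M^*$, and by Theorem 2.*

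(b) *Every procedure has expected average loss at least $(\delta^{1/3}+N^{-1/(d+2)})/K_6$ in some case covered by Theorem 2, where $K_6$ depends only on $d$.*

**Proof.** Let $\varphi(x)=\min\{1,(2-|x|)_+\}$, $r=\varepsilon^{1/\alpha}$ and $M(x)=\varepsilon\varphi(x/r)$. This function satisfies (29). For $\alpha=1$ and $\varepsilon\le\frac12$, it also satisfies (5).

(a) Let $\ell=\lfloor\varepsilon^{-2}\rfloor$, which is at least 8 for large $K_5$. Let $\omega$ be a smooth function with values in $[0,1]$, equal to 1 on $[\frac14,\frac34]$ and to 0 outside $[\frac18,\frac78]$. For a unit vector $e$ and independent random signs $\sigma_k$, put

$$\theta_n=2r\sigma_k\,\omega(n/\ell-k)\,e\qquad(k\ell<n\le(k+1)\ell).$$

On an interval of $i$ instants, either zero or a Taylor polynomial approximates $\theta_n$ within

$$Kr\min\{1,(i/\ell)^s\}\le Kr(i/\ell)^\beta\le\delta i^\beta,$$

provided that $K_5$ is large. On initial intervals the zero polynomial serves. Moreover, $\theta_1=0$ and $|\theta_n|\le1$. For $\alpha=\beta=s=1$ we also have $|\theta_{n+1}-\theta_n|\le Kr/\ell\le\delta$.

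Fix all signs except $\sigma_k$. The two laws of the history up to time $(k+1)\ell$ have Kullback–Leibler divergence at most $\ell\varepsilon^2/2\le\frac12$. Their total variation distance is therefore at most $\frac12$. In the middle half of the block, the two possible functions $M_n$ are positive on disjoint sets. So the loss at each such instant, averaged over $\sigma_k$, is at least $\varepsilon/4$.

These instants make up at least a quarter of a block, and complete blocks cover at least half of the time. Some choice of signs therefore gives the bound $\varepsilon/32$.

(b) Take $\alpha=1$ and $\varepsilon$ small. In the ball of radius $\frac12$ about the origin, choose $k\ge\max(4,\varepsilon^{-d}/K)$ points at mutual distances at least $4\varepsilon$. Let $\theta_n$ rest at one of them, chosen uniformly at random.

Compare each of the $k$ resulting laws with the law under the zero function. The $k$ translates are positive on disjoint sets, so the divergences of the latter law from them average at most $N\varepsilon^2/(2k)$. If $N\varepsilon^2\le k/4$, the average total variation distance is at most $\frac14$. Then $M_n(x_n)>0$ with probability at most $1/k+\frac14\le\frac12$, and the expected loss at every instant is at least $\varepsilon/2$. This permits $\varepsilon=N^{-1/(d+2)}/K$.

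Part (a) supplies the term $\delta^{1/3}$ unless $N$ is too small for it to apply. In that case $\delta^{1/3}\le KN^{-1/2}$, and the bound just obtained suffices. ∎

Finally, we show that rigidity is essential. A slow rigid motion has three evident consequences: the maximal value is constant, a point of maximum moves slowly, and the function changes slowly. Even together, these do not suffice. On the ball of radius $\frac12$ in $\mathbb R^d$, take

$$M_n(x)=\varepsilon(1-w_n)+\varepsilon w_n\,\varphi\big((x-\theta_n)/\varepsilon\big),\qquad\varepsilon=\delta^{1/(d+2)}/K .$$

Let time run in cycles of four periods, each of $\lceil1/\delta\rceil$ instants. In the first period $w_n=0$, and $\theta_n$ travels at speed at most $\delta$ to a fresh random choice among the $k$ points above. In the other three periods $\theta_n$ rests, while $w_n$ rises linearly to 1, stays there, and falls linearly to 0.

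Each $M_n$ has Lipschitz constant at most 1 and attains the maximal value $\varepsilon$ at $\theta_n$. Also $|M_{n+1}-M_n|\le\delta$. The first period carries no information about the new position. Apply the argument of (b) to the second and third periods, with $\varepsilon(1-w_n)$ in place of the zero function. It shows that the expected loss is at least $\varepsilon/2$ throughout the third period.

Every procedure thus has an expected average loss of at least $\delta^{1/(d+2)}/K$ over each cycle. For $d\ge2$ this is of larger order than $\delta^{1/3}$, so the exponent in Theorems 1 and 2 is due to the preservation of shape.

## REFERENCES

[1] Besbes, O., Gur, Y. and Zeevi, A. (2015). Non-stationary stochastic optimization. *Oper. Res.* **63** 1227–1244.

[2] Bubeck, S., Munos, R., Stoltz, G. and Szepesvári, C. (2011). X-armed bandits. *J. Mach. Learn. Res.* **12** 1655–1695.

[3] Cutler, J., Drusvyatskiy, D. and Harchaoui, Z. (2021). Stochastic optimization under distributional drift. arXiv:2108.07356.

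[4] Dupač, V. (1965). A dynamic stochastic approximation method. *Ann. Math. Statist.* **36** 1695–1702.

[5] Gromov, M. (1981). Groups of polynomial growth and expanding maps. *Publ. Math. Inst. Hautes Études Sci.* **53** 53–73.

[6] Kleinberg, R. (2004). Nearly tight bounds for the continuum-armed bandit problem. *Adv. Neural Inf. Process. Syst.* **17**.

[7] Lattimore, T. and György, A. (2023). A second-order method for stochastic bandit convex optimisation. *Proc. 36th Conf. Learning Theory.*

[8] Liu, X., Baudry, D., Zimmert, J., Rebeschini, P. and Akhavan, A. (2025). Non-stationary bandit convex optimization: a comprehensive study. arXiv:2506.02980.

[9] Nemirovsky, A. S. and Yudin, D. B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

[10] Nguyen, N., Gaucher, S. and Vernade, C. (2025). Non-stationary Lipschitz bandits. arXiv:2505.18871.

[11] Opper, M. and Archambeau, C. (2009). The variational Gaussian approximation revisited. *Neural Comput.* **21** 786–792.

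[12] Reifenstein, S., Leleu, T. and Yamamoto, Y. (2024). Dynamic anisotropic smoothing for noisy derivative-free optimization. arXiv:2405.01731.

[13] Ruppert, D. (1979). A new dynamic stochastic approximation procedure. *Ann. Statist.* **7** 1179–1195.

[14] Slivkins, A. (2014). Contextual bandits with similarity information. *J. Mach. Learn. Res.* **15** 2533–2568.

[15] Tao, T. (2006). Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.* **1** 8–28.

[16] Adaptive continuum-armed bandits under Hölder gap drift. Preprint, arXiv:2612.11488.

[17] A stochastic optimization perspective on evolution strategies. Preprint, arXiv:2612.39859.
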